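# PAC-Bayes Analysis Beyond Maximum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum entropy bound of Shawe-Taylor and Hardoon charges a vote of $T$ sampled classifiers $T$ times the entropy deficit of the weight vector. We replace this charge by an explicit function of the sorted weights. Up to an absolute constant the new term is never larger, and it can be smaller by an unbounded factor. When $T$ lies between 7 and the number of features, it has the optimal order for every weight vector. The same analysis strengthens the worst-case optimal margin bound for voting classifiers and extends to arbitrary strongly convex regularisers.

## 1 INTRODUCTION

A linear classifier that spreads its weight over many features is less prone to overfit. Shawe-Taylor and Hardoon (2009) quantified this by sampling $T$ randomised stumps according to a weight vector $w\in\mathbb R^N$ with $\|w\|_1=1$, and applying the PAC-Bayes theorem to their majority vote. Their complexity term is $T\Delta(w)$, where

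$$\Delta(w)=\ln(2N)+\sum_{a=1}^N|w_a|\ln|w_a|.$$

Sampling of voters also underlies the margin bounds of Schapire et al. (1998) and the entropy bound of Langford et al. (2001). Larsen and Schalburg (2025) obtained the optimal worst-case margin bound for $N$ voters, with complexity $\kappa^{-2}\ln N$ at margin $\kappa$. Høgsgaard (2026) settled the corresponding question for VC classes with no margin errors. Neither result depends on the shape of the weights. Koltchinskii and Panchenko (2005) exploit rapidly decaying weights, at the price of logarithmic factors in the sample size, but gain nothing from high entropy. Kuzborskij et al. (2024) improve on the KL divergence for losses averaged over a posterior, using a root-logarithmic divergence. Their fast-rate version also involves a Rényi divergence and further logarithms.

We ask what the correct complexity of an individual weight vector is. Let $w^*_1\ge\dots\ge w^*_N$ be the sorted absolute weights. For $7\le T\le N$ the answer, up to constants, is

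$$\left(\sum_{a=1}^N\sqrt{\ln\frac{2\mathrm eN}{a}}\;\min\Big\{\frac1{\sqrt a},\ \sqrt T\,w_a^*\Big\}\right)^2 .$$

We prove that this quantity can replace $T\Delta(w)$, with the same empirical error and the same fast rate. We also prove a matching lower bound for every $w$. If, for instance, half the mass sits on one feature and the rest is spread evenly, the complexity falls from order $T\ln N$ to order $T+\ln N$. The same quantity replaces $\kappa^{-2}\ln N$ in the theorem of Larsen and Schalburg.

The obstacle is to keep the fast rate without a product posterior. Contraction alone gives only a slow rate, and the general theory of smooth losses (Srebro et al., 2010) loses powers of the logarithm of the sample size. We construct a random procedure that locates the examples carrying the loss by running mirror descent from coarse scales to fine ones. A single potential pays for all the scales, so no logarithm is lost. The use of mistake bounds to build covers follows Zhang (2002), and chaining over random covers follows Alon et al. (2021).

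The improvement is in order of magnitude. Our constants are large and we have not optimised them.

Section 2 proves the upper bounds. Section 3 describes the optimisation problem they suggest and treats other regularisers. Section 4 tests the bound against a lower bound and on examples.

## 2 ERROR ANALYSIS

Let $\mathcal D$ be a distribution on $[-1,1]^N\times\{-1,+1\}$ and let $(x_i,y_i)_{i\le m}$ be an i.i.d. sample. Unless stated otherwise, $\|w\|_1=1$ and $\delta\in(0,1)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. All classes below are continuously parametrised by subsets of finite-dimensional spaces, so suprema may be taken over countable subclasses.

The randomised stump of Shawe-Taylor and Hardoon errs on $(x,y)$ with probability $u=\frac12(1-y\langle w,x\rangle)$. Counting ties as errors, a majority of $T$ independent copies errs with probability

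$$\beta(u)=\Pr\big(\mathrm{Bin}(T,u)\ge h\big),\qquad h=\lceil T/2\rceil .$$

Write $e_T(w)$ and $\hat e_T(w)$ for the true and empirical means of this loss, and put $\mathrm{err}(w)=\Pr_{\mathcal D}(y\langle w,x\rangle\le0)$. Since $\beta\ge1/2$ on $[1/2,1]$, we have $\mathrm{err}(w)\le2e_T(w)$. Let $\mathrm{KL}^{-1}(p,A)=\max\{q:\mathrm{KL}(p\|q)\le A\}$, where KL is the divergence between Bernoulli laws. We start from the following result.

**Theorem 2.1 (Shawe-Taylor & Hardoon, 2009)** *Fix $T$. With probability at least $1-\delta$, every $w$ satisfies*

$$\mathrm{err}(w)\le2e_T(w)\le2\,\mathrm{KL}^{-1}\Big(\hat e_T(w),\ \frac{T\Delta(w)+\ln((m+1)/\delta)}m\Big).$$

Put $M=2N$ and $\lambda_a=\sqrt{\ln(\mathrm eM/a)}$ for $1\le a\le M$. Then $\lambda_a\ge1$, $\lambda_a$ decreases and $a\lambda_a^2$ increases. For a vector $v$ with at most $M$ entries let $\|v\|_\lambda=\sum_a\lambda_av_a^*$. This is a sorted $\ell_1$ norm (Bogdan et al., 2015; Bellec et al., 2018). Define

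$$\gamma_T(w)=\sum_{a=1}^N\lambda_a\min\{a^{-1/2},\sqrt T\,w_a^*\},\qquad k_T(w)=\max\{a:\ w_a^*\ge(aT)^{-1/2}\},$$

with $\max\emptyset=0$. Our complexity term is

$$\Gamma_T(w)=\gamma_T(w)^2+k_T(w)\ln^+(T/N).$$

The second summand vanishes for $T\le N$. We drop the arguments when they are clear.

**Proposition 2.2** *For all $T\ge1$ and all $w$,*

$$\ln(\mathrm eT)\le\Gamma_T(w)\le T\big(\|w\|_\lambda^2+1/\mathrm e\big)\le5T\Delta(w).$$

*If $k\ge1$ then $k\lambda_k^2\le\gamma^2$. For $1\le s\le N$,*

$$\sum_{a\le s}\lambda_aa^{-1/2}\le5\sqrt s\,\lambda_s.\tag{1}$$

**Proof** For $a\le k$ both entries of the minimum are at least $k^{-1/2}$, so $\gamma\ge\sqrt k\lambda_k$. Hence $k\ge1$ gives $\Gamma\ge\ln(2\mathrm eN)+\ln^+(T/N)\ge\ln(\mathrm eT)$. If $k=0$ then $\Gamma=T\|w\|_\lambda^2\ge T\ge\ln(\mathrm eT)$.

Next, $\gamma\le\sqrt T\|w\|_\lambda$ and $N\ln^+(T/N)\le T/\mathrm e$. The variational formula for relative entropy gives

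$$\tfrac12\sum_aw_a^*\ln\frac Na\le\sum_aw_a^*\ln(Nw_a^*)+\ln\Big(\frac1N\sum_a\sqrt{N/a}\Big)\le\Delta .$$

By Jensen's inequality, $\|w\|_\lambda^2\le\sum_aw_a^*\lambda_a^2\le2\Delta+\ln(2\mathrm e)$. Moreover $\ln(2\mathrm e)+1/\mathrm e\le3\ln2\le3\Delta$.

For (1), use $\lambda_a\le\lambda_s+\sqrt{\ln(s/a)}$ and compare with the integrals $\int_0^1t^{-1/2}dt=2$ and $\int_0^1\sqrt{\ln(1/t)/t}\,dt=\sqrt{2\pi}$. ∎

### 2.1 LOCATING THE ERRORS

Call a set $\mathcal U\subset\mathbb R^m$ *$K$-regular* if

$$\mathcal U=\{(c_i+\langle\omega,\xi_i\rangle)_{i\le m}:\omega\in\mathcal K\}$$

for some fixed $c_i$ and $\xi_i$, where:

- $\mathcal K$ is a nonempty compact convex subset of a finite-dimensional normed space;
- each $\xi_i$ has dual norm at most 1;
- there is a continuous 1-strongly convex function $\Omega:\mathcal K\to[0,K]$.

For $u\in\mathbb R^m$ we write $\{u\ge s\}$ for $\{i:u_i\ge s\}$. The $\sigma_i$ are independent fair signs.

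Let $\Psi(z)=\max_{\omega\in\mathcal K}[\langle\omega,z\rangle-\Omega(\omega)]$, with maximiser $\omega(z)$. Mirror descent keeps a state $z$, initially $0$, and predicts $b_i=c_i+\langle\omega(z),\xi_i\rangle$. An update $z\leftarrow z\pm\eta\xi_i$ of size $\eta>0$ is *correct for $u$* if $\pm(u_i-b_i)\ge\eta$. The next two facts are standard; the first is due to Kakade et al. (2008).

**Proposition 2.3** *Let $\mathcal U$ be $K$-regular.*

*(i) For $E\subset[m]$, $\ \mathbb E\sup_{u\in\mathcal U}\sum_{i\in E}\sigma_iu_i\le\sqrt{2K|E|}$.*

*(ii) If all updates are correct for some fixed $u\in\mathcal U$, their squared sizes sum to at most $2K$.*

**Proof** Strong convexity gives $\Psi(z+\xi)\le\Psi(z)+\langle\omega(z),\xi\rangle+\frac12\|\xi\|_*^2$. Also $\Psi(0)\le0$ and $\langle\omega,z\rangle\le\Psi(z)+K$ on $\mathcal K$.

For (i), these imply $\mathbb E\Psi(t\sum_{i\in E}\sigma_i\xi_i)\le t^2|E|/2$. The expected supremum is therefore at most $K/t+t|E|/2$ for every $t>0$.

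For (ii), let $\omega$ represent $u$. The potential $\Psi(z)-\langle\omega,z\rangle$ starts at or below $0$ and is never below $-K$. A correct update of size $\eta$ lowers it by at least $\eta^2/2$. ∎

The following proposition is the central step. It approximates a level set of $u$ at a cost that does not depend on $m$.

**Proposition 2.4** *Let $\mathcal U$ be $K$-regular, $V\subset[m]$, $s\in\mathbb R$, $\theta,\varepsilon>0$ and $A\ge1$. There is a random set $B\subset V$, with law not depending on $u$, that has the following property. Suppose $u\in\mathcal U$ satisfies*

$$|V\cap\{u\ge s-t\theta\}|\le\varepsilon\mathrm e^{At^2}\quad\text{for all }t\ge1.$$

*Then with probability at least $\frac12\exp(-64AK/\theta^2)$,*

$$|(V\cap\{u\ge s\})\setminus B|\le\varepsilon\quad\text{and}\quad|B\cap\{u<s-\theta\}|\le\varepsilon .$$

**Proof** By compactness choose $J\ge0$ such that every entry of every member of $\mathcal U$ is at least $s-2^{J+1}\theta$. Start with $z=0$ and $V_{J+1}=V$. Run stages $l=J,\dots,0$ with step sizes $\eta_l=2^{l-1}\theta$, never resetting $z$.

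Stage $l$ repeats the following move. With probability $2^{-l-2}$, make an update of size $\eta_l$ at a uniform index of $V_{l+1}$, with a fair sign. Otherwise end the stage and set

$$V_l=\{i\in V_{l+1}:b_i\ge s-\eta_l\}.$$

If $V_{l+1}$ is empty the stage ends at once. The output is $B=V_0$.

Now fix $u$. During stage $l$, call $i\in V_{l+1}$ *bad* if $|u_i-b_i|>\eta_l$. A move is *faithful* in either of two cases:

- there are more than $\varepsilon2^{-l-1}$ bad indices and it makes a correct update at one of them;
- there are at most $\varepsilon2^{-l-1}$ bad indices and it ends the stage.

Suppose all moves are faithful. An index with $u_i\ge s$ can be discarded at the end of a stage only if it is bad. At most $\sum_l\varepsilon2^{-l-1}\le\varepsilon$ such indices are therefore lost. An index retained at stage $l$ is either bad or has $u_i\ge s-2^l\theta$. For $l=0$ this gives the second conclusion. In general it gives $|V_l|\le2\varepsilon\exp(A4^l)$, which also holds for $l=J+1$.

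It remains to bound the probability of a faithful run. After any faithful history, if an update is required in stage $l$, the next move is faithful with probability at least

$$2^{-l-2}\cdot\frac12\cdot\frac{\varepsilon2^{-l-1}}{2\varepsilon\exp(A4^{l+1})}\ge\exp(-8A4^l)=\exp(-32A\eta_l^2/\theta^2).$$

By Proposition 2.3(ii), these factors have product at least $\exp(-64AK/\theta^2)$ along any faithful run. The moves that end stages contribute at least $\prod_{l\ge0}(1-2^{-l-2})\ge1/2$.

Consider the modified procedure in which each move is conditioned on being faithful. It terminates, by Proposition 2.3(ii). Under the original procedure each of its runs has at least $\frac12\exp(-64AK/\theta^2)$ times its modified probability. Summing over runs completes the proof. ∎

For $\mathcal U_0\subset\mathbb R^m$ and a function $\phi$, write

$$\mathfrak R(\phi,\mathcal U_0)=\mathbb E\sup_{u\in\mathcal U_0}\Big|\sum_{i=1}^m\sigma_i\phi(u_i)\Big|,$$

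with value $0$ if $\mathcal U_0$ is empty.

**Proposition 2.5** *Let $\mathcal U_0$ be a subset of a $K$-regular set $\mathcal U$. Let $\chi:\mathbb R\to[0,1]$ be $(1/\theta)$-Lipschitz and vanish on $(-\infty,s]$. Let $\rho>0$, $A\ge1$ and $D\ge0$, and suppose $|\{u\ge s-\theta\}|\le\rho$ for all $u\in\mathcal U_0$. Suppose also that for each $j\ge1$ there is a random set $V_j$ such that, for each $u\in\mathcal U_0$, with probability at least $\mathrm e^{-Dj}$ both*

*(a) $|\{u\ge s-\theta\}\setminus V_j|\le4^{-j}\rho$, and*

*(b) $|V_j\cap\{u\ge s-t\theta\}|\le\rho\,\mathrm e^{Ajt^2}$ for all $t\ge1$.*

*Then $\mathfrak R(\chi,\mathcal U_0)\le C\sqrt{\rho\,(1+D+AK/\theta^2)}$.*

**Proof** Let $s_j=s-\theta/(j+1)$ for $j\ge0$, and $\theta_j=s_j-s_{j-1}=\theta/(j(j+1))$. Independently for each $j\ge1$, draw $V_j$ and then draw $B_j$ from Proposition 2.4 with parameters $(V_j,s_j,\theta_j,4^{-j}\rho,3Aj)$. Its hypothesis follows from (b), because $s_j-t\theta_j\ge s-t\theta$ and $4^j\le\mathrm e^{2Ajt^2}$ for $t\ge1$.

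Put $D_1=1+D+768AK/\theta^2$. For each $u\in\mathcal U_0$, with probability at least $\exp(-D_1j^5)$,

$$|\{u\ge s_j\}\setminus B_j|\le2\cdot4^{-j}\rho,\qquad|B_j\cap\{u<s_{j-1}\}|\le4^{-j}\rho.\tag{2}$$

Take $J\ge1$ with $2\cdot4^{-J}\rho<1$ and let $E_j=B_j\setminus\bigcup_{j'<j}B_{j'}$. Suppose (2) holds for all $j\le J$. Then the disjoint sets $E_1,\dots,E_J$ cover $\{i:\chi(u_i)\ne0\}$. For $j\ge2$,

$$|E_j|\le|B_j\cap\{u<s_{j-1}\}|+|\{u\ge s_{j-1}\}\setminus B_{j-1}|\le9\cdot4^{-j}\rho .$$

The final bound also holds for $j=1$, since $|E_1|\le\rho+\rho/4$.

For a fixed set $E$ define $Z(E)=\sup_{u'\in\mathcal U}|\sum_{i\in E}\sigma_i\chi(u'_i)|$. Centre at one member of $\mathcal U$ and apply the contraction inequality to each of the two one-sided suprema. Proposition 2.3(i) gives

$$\mathbb EZ(E)\le\sqrt{|E|}\,\big(1+2\sqrt{2K}/\theta\big).$$

Let $Y(E)=(Z(E)-\mathbb EZ(E))/\sqrt{|E|}$, with $Y(\emptyset)=0$. Changing one sign changes $Z(E)$ by at most 2, so $\mathbb E\mathrm e^{tY(E)}\le\mathrm e^{t^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,1/2)$ gives $\mathbb E\mathrm e^{Y(E)^2/4}\le\sqrt2$.

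Let $W_j$ be the mean of $\mathrm e^{Y(E_j)^2/4}$ over the random sets, with the signs held fixed. It does not depend on $u$, and $\mathbb E_\sigma W_j\le\sqrt2$.

Fix the signs and $u\in\mathcal U_0$. Let $Q_u$ be the law of the sets conditioned on (2) for all $j\le J$. By independence, its marginal on $(B_1,\dots,B_j)$ has density at most $\exp(D_1j^6)$. Jensen's inequality gives $\mathbb E_{Q_u}Y(E_j)^2\le4(D_1j^6+\ln W_j)$. Hence

$$\Big|\sum_i\sigma_i\chi(u_i)\Big|\le\sum_{j\le J}\mathbb E_{Q_u}Z(E_j)\le3\sqrt\rho\sum_{j\le J}2^{-j}\Big(1+\frac{2\sqrt{2K}}\theta+2\sqrt{D_1j^6+\ln W_j}\Big).$$

The right side does not involve $u$. Take the supremum over $u$, then the expectation over the signs, and apply Jensen's inequality once more. ∎

### 2.2 THE GENERALISATION BOUND

Represent $w$ by the probability vector $p=(w^+,w^-)\in\mathbb R^M$, and an example by $\xi=\frac12(\mathbf 1-yx,\mathbf 1+yx)\in[0,1]^M$. Then $\langle p,\xi\rangle=\frac12(1-y\langle w,x\rangle)$. For $R>0$ let

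$$\mathcal K_R=\{\omega\in\mathbb R_+^M:\|\omega\|_\lambda\le R\}.$$

The regulariser below is a rescaled variant of the root-logarithmic regulariser of Negrea et al. (2021).

**Proposition 2.6** *There is a continuous $\Omega:\mathcal K_R\to[0,12R^2]$ that is 1-strongly convex for the $\ell_1$ norm.*

**Proof** Put $f(t)=\sqrt{1+\ln(1+t)}$, $t_a=M\omega_a/R$ and

$$\Omega(\omega)=\frac{8R^2}M\sum_{a=1}^M\int_0^{t_a}f(t)\,dt .$$

At a given $\omega$, order the coordinates decreasingly. Then $\sum_a\lambda_at_a\le M$. Hence $t_a\le M/a$, and so $f(t_a)\le\sqrt2\lambda_a$. This gives $\Omega\le8\sqrt2R^2\le12R^2$.

Since $\sum_a\lambda_a^2\le2M$, we also have $\sum_a(1+t_a)f(t_a)\le(2+\sqrt2)M\le4M$. By the Cauchy–Schwarz inequality,

$$v^\top\nabla^2\Omega(\omega)\,v=4M\sum_a\frac{v_a^2}{(1+t_a)f(t_a)}\ge\|v\|_1^2 .\qquad∎$$

For $p^0\in\mathbb R_+^M$, the *cell* $\mathcal P(p^0,R)$ consists of the probability vectors $p$ with $p-p^0\in\mathcal K_R$. Given a sample, the vectors $u=(\langle p,\xi_i\rangle)_{i\le m}$ arising from a cell lie in a $12R^2$-regular set, with $c_i=\langle p^0,\xi_i\rangle$.

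We cut a nondecreasing loss $\phi$ with values in $[0,1]$ into layers:

$$\phi=\sum_{q\ge1}\mathrm e^{1-q}\chi_q,\qquad\chi_q=\mathrm e^{q-1}\big(\min\{\phi,\mathrm e^{1-q}\}-\mathrm e^{-q}\big)_+\in[0,1].\tag{3}$$

**Proposition 2.7** *Let $T\ge7$ and $r>0$, and fix a sample and a cell $\mathcal P(p^0,R)$. Let $\mathcal U_0$ consist of the vectors $u$ arising from the cell with $\sum_i\beta(u_i)\le r$. Then*

$$\mathfrak R(\beta,\mathcal U_0)\le C\sqrt{r(1+TR^2)}.$$

**Proof** *Regularity of the loss.* Put $\Lambda=\sqrt{\ln(\mathrm e/\beta)}$, so that $\beta'=2\beta\Lambda|\Lambda'|$. For $X\sim\mathrm{Bin}(T,u)$,

$$\frac{\beta'(u)}{\beta(u)}=\frac{\mathbb E[X-Tu\mid X\ge h]}{u(1-u)}\le\frac{\sqrt{(T/2)\ln(1/\beta(u))}}{u(1-u)} .$$

The inequality follows from conditional Jensen and Hoeffding's bound $\mathbb E\mathrm e^{t(X-Tu)}\le\mathrm e^{Tt^2/8}$, on optimising $t$. Thus $|\Lambda'(u)|\le\sqrt{T/2}/u$ for $u\le1/2$.

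On $[1/2,1]$ the function $\beta'(u)=T\binom{T-1}{h-1}u^{h-1}(1-u)^{T-h}$ is nonincreasing. So $\beta'/\beta$ is at most its value at $1/2$, which is at most $2\sqrt{2T\ln2}$. Altogether,

$$|\Lambda'(u)|\le2\sqrt T/u\qquad(0<u\le1).\tag{4}$$

*One layer.* Extend $\beta$ by constants outside $[0,1]$ and apply (3). Fix $q$, define $v$ by $\beta(v)=\mathrm e^{-q}$, and put

$$\theta=\frac v{4\sqrt{T(q+1)}},\qquad\rho=r\mathrm e^{q+3},\qquad t_0=2\sqrt{T(q+1)} .$$

The layer $\chi_q$ vanishes on $(-\infty,v]$, and it is $(1/\theta)$-Lipschitz by (4). For $1\le t\le t_0$ we have $v-t\theta\ge v/2$, so (4) gives $\Lambda(v-t\theta)\le\sqrt{q+1}+t/\sqrt{q+1}$. Hence $\beta(v-t\theta)\ge\mathrm e^{-q-3t^2}$, and every $u\in\mathcal U_0$ satisfies

$$|\{u\ge v-t\theta\}|\le r\,\mathrm e^{q+3t^2}\qquad(1\le t\le t_0).\tag{5}$$

In particular $|\{u\ge v-\theta\}|\le\rho$. We also record that

$$u^h\le\beta(u)\le\tbinom Th u^h\le(4u)^h,\qquad\text{so that}\qquad v^{-h}\le4^h\mathrm e^q.\tag{6}$$

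*The sets $V_j$.* These are needed to control $t>t_0$. Fix $j$. Let $u\in\mathcal U_0$ arise from $p=p^0+\omega$, so that $\omega\ge0$ and $\|\omega\|_1\le\min\{1,R\}$.

The set $V'=\{i:c_i\ge v/4\}$ does not depend on $u$. Since $u_i\ge c_i$, (6) gives $|V'|\le r(4/v)^h$. Every $i\in\{u\ge v-\theta\}\setminus V'$ has $\langle\omega,\xi_i\rangle\ge v/2$. If $R<v/2$ there are no such indices, and we take $V_j=V'$.

Otherwise put $L=16R^2/v^2\ge4$ and $n=\lceil32jh/v\rceil$. Draw $n$ independent pairs $(I,\Theta)$. Here $\Theta$ is uniform on $[0,1]$ and, independently, $I$ equals $0$ with probability $1/2$ and is otherwise uniform on $[M]$. A pair *hits* $i$ if $I\ne0$ and $\xi_{i,I}\ge\Theta$. Let $V''$ be the set of indices hit at least $h$ times, and take $V_j=V'\cup V''$.

To analyse this set, obtain $\omega'$ from $\omega$ by zeroing the entries larger than $\mathrm e^L/M$. Those entries have rank at most $M\mathrm e^{-L}$, so their total mass is at most $R/\sqrt L=v/4$. Consider the tilted law in which $I=a$ with probability $\omega'_a$ and $I=0$ otherwise. The density of the $n$ pairs under this law is at most $(2\mathrm e^L)^n$.

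Under the tilted law, a pair hits $i$ with probability $\langle\omega',\xi_i\rangle\le u_i$. Therefore

$$\mathbb E|V''|\le\binom nh\sum_iu_i^h\le r(90j/v)^h .$$

For $i\in\{u\ge v-\theta\}\setminus V'$ the hit probability is at least $v/4$, so the expected number of hits is at least $8jh$. By Chernoff's bound and $h\ge4$, such an index lies outside $V''$ with probability at most $\mathrm e^{-jh}\le4^{-j-1}$.

Apply Markov's inequality twice. With tilted probability at least $1/2$, condition (a) of Proposition 2.5 holds with $s=v$ and, by (6),

$$|V_j|\le5r(90j/v)^h\le\rho(360j)^h\le\rho\,\mathrm e^{6jT}\le\rho\,\mathrm e^{jt_0^2}.$$

Together with (5), this gives (b) with $A=3$. Under the original law the same event has probability at least $\frac12(2\mathrm e^L)^{-n}\ge\mathrm e^{-2nL}\ge\mathrm e^{-Dj}$, where $D=CTR^2/v^3$. When $R<v/2$, both conditions hold surely.

*Summing the layers.* Since $h\ge4$, (6) gives $1/v\le4\mathrm e^{q/4}$. Proposition 2.5 now yields

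$$\mathfrak R(\chi_q,\mathcal U_0)\le C\sqrt{r\mathrm e^q\big(1+(q+1)TR^2/v^3\big)}\le C\sqrt{r(1+TR^2)}\,\sqrt{q+1}\;\mathrm e^{7q/8}.$$

Multiply by $\mathrm e^{1-q}$ and sum over $q$. ∎

The passage to high probability is the usual localisation argument (Bartlett et al., 2005). We write $Pg$ and $P_mg$ for the true and empirical means of $g$.

**Proposition 2.8** *Let $\mathcal G$ be a class of $[0,1]$-valued functions and let $\nu\in(0,1]$. Suppose that for every sample and every $r\ge m\nu$,*

$$\mathbb E_\sigma\sup_{g\in\mathcal G:\ mP_mg\le r}\Big|\sum_i\sigma_ig(x_i,y_i)\Big|\le\sqrt{Gr}.$$

*Let $t>0$ and $\varepsilon=(G+t)/m$. With probability at least $1-\mathrm e^{-t}$, every $g\in\mathcal G$ with $Pg\le\nu$ satisfies $|Pg-P_mg|\le C(\sqrt{\nu\varepsilon}+\varepsilon)$.*

**Proof** Let $Z=m\sup_{Pg\le\nu}|Pg-P_mg|$. Every $g$ in this supremum has $mP_mg\le m\nu+Z$ and variance at most $\nu$. Symmetrisation and Jensen's inequality give $\mathbb EZ\le2\sqrt{G(m\nu+\mathbb EZ)}$, whence $\mathbb EZ\le2\sqrt{Gm\nu}+4G$.

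Talagrand's inequality, in the form of Bousquet (2002), states that with probability at least $1-\mathrm e^{-t}$,

$$Z\le\mathbb EZ+\sqrt{2t(m\nu+2\mathbb EZ)}+t/3 .$$

Substituting the bound on $\mathbb EZ$ gives the claim. ∎

We can now prove the main result.

**Theorem 2.9** *For every $\mathcal D$, with probability at least $1-\delta$, simultaneously for all $T\ge7$ and all $w$ with $\|w\|_1=1$,*

$$\Big|\sqrt{e_T(w)}-\sqrt{\hat e_T(w)}\Big|\le C\sqrt{\frac{\Gamma_T(w)+\ln(\ln(\mathrm em)/\delta)}m}.$$

**Proof** We first place $w$ in a cell. Let $k=k_T(w)$. Form $p^0$ by rounding the $k$ largest entries of $p$ down to multiples of $(kT)^{-1/2}$ and zeroing the others. If $k=0$, take $p^0=0$.

In the order of $w^*$, the $a$th entry of $p-p^0$ is nonnegative and at most $\min\{(aT)^{-1/2},w_a^*\}$. This upper bound is nonincreasing in $a$, so $\sqrt T\|p-p^0\|_\lambda\le\gamma$. Thus $p\in\mathcal P(p^0,\sqrt{n/T})$ with $n=\lceil\gamma^2\rceil$.

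Let $H_{T,k}$ be the number of possible vectors $p^0$, so that $H_{T,0}=1$. For $k\ge1$ the nonzero entries are positive multiples of $(kT)^{-1/2}$ with sum at most 1. Hence $H_{T,k}\le\binom Mk\binom{\lfloor\sqrt{kT}\rfloor}k$, and Proposition 2.2 gives

$$\ln H_{T,k}\le k\lambda_k^2+k+\tfrac k2\ln(T/k)\le\tfrac52k\lambda_k^2+\tfrac k2\ln^+(T/N)\le3\Gamma .$$

For each tuple $(T,k,p^0,n,j)$ with $n\ge1$ and $j\ge0$, apply Proposition 2.8 to the losses of the corresponding cell, with $\nu=2^{-j}$. By Proposition 2.7 we may take $G=Cn$. Allow the failure probability

$$\frac\delta{(T+1)^2(k+2)^2H_{T,k}\,(n+1)^2(j+2)^2}.\tag{7}$$

These probabilities sum to less than $\delta$. For a tuple associated with $w$, Proposition 2.2 bounds the negative logarithm of (7) by $C\Gamma+2\ln(j+2)+\ln(1/\delta)$.

Choose the largest $j\le\lceil\log_2m\rceil$ with $e_T(w)\le2^{-j}$. Then $\nu\le2e_T(w)+1/m$. With $\varepsilon=(\Gamma+\ln(\ln(\mathrm em)/\delta))/m\ge1/m$, we obtain

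$$|e_T-\hat e_T|\le C(\sqrt{e_T\,\varepsilon}+\varepsilon).$$

If $e_T\ge\varepsilon$, divide by $\sqrt{e_T}+\sqrt{\hat e_T}$. Otherwise use $(\sqrt{e_T}-\sqrt{\hat e_T})^2\le|e_T-\hat e_T|$. ∎

**Corollary 2.10** *With probability at least $1-\delta$, for all $T\ge7$ and all $w$,*

$$\mathrm{err}(w)\le2\,\mathrm{KL}^{-1}\Big(\hat e_T(w),\ C\,\frac{\Gamma_T(w)+\ln(\ln(\mathrm em)/\delta)}m\Big).$$

**Proof** We have $\mathrm{err}(w)\le2e'$ with $e'=\min\{e_T,1/2\}$. If $e'\le\hat e_T$ there is nothing to prove. Otherwise

$$\mathrm{KL}(\hat e_T\|e')\le\frac{(e'-\hat e_T)^2}{e'(1-e')}\le8\big(\sqrt{e_T}-\sqrt{\hat e_T}\big)^2,$$

and Theorem 2.9 applies. ∎

This is the error bound of Theorem 2.1 with $\Gamma_T(w)\le5T\Delta(w)$ in place of $T\Delta(w)$, up to the constant $C$. The value of $T$ may now be chosen after seeing the data. The method also gives a margin bound, in which the leading factor 2 disappears.

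**Theorem 2.11** *With probability at least $1-\delta$, the following holds for all $w$ and all $\kappa\in(0,1]$ such that $d=\Gamma_{\lceil\kappa^{-2}\rceil}(w)\le m$. If $\hat L$ is the fraction of the sample with $y_i\langle w,x_i\rangle\le\kappa$, then*

$$\mathrm{err}(w)\le\hat L+C\big(\sqrt{\hat L\varepsilon}+\varepsilon\big),\qquad\varepsilon=\frac1m\Big(d\ln\frac{\mathrm e}{\max\{\hat L,d/m\}}+\ln\frac1\delta\Big).$$

**Proof** For any $T\ge1$ use the loss $\phi(u)=\min\{1,(1+\sqrt T(2u-1))_+\}^3$. When $T=\lceil\kappa^{-2}\rceil$, the function $g=\phi(\langle p,\xi\rangle)$ satisfies $\mathrm{err}(w)\le Pg$ and $P_mg\le\hat L$.

Fix a cell and $r\ge m\nu$, and restrict to vectors $u$ with $\sum_i\phi(u_i)\le r$. The layer $\chi_q$ in (3) is $(1/\theta)$-Lipschitz with $\theta=\mathrm e^{-q/3}/(6\sqrt T)$. If $\phi(v)=\mathrm e^{-q}$, then $\phi(v-\theta)=(2/3)^3\mathrm e^{-q}$. Since $m\le r/\nu$, Proposition 2.5 applies with

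$$s=v,\qquad\rho=4r\mathrm e^q,\qquad V_j=[m],\qquad D=0,\qquad A=\ln(\mathrm e/\nu).$$

It bounds the layer by $C\mathrm e^{5q/6}\sqrt{r(1+TR^2)\ln(\mathrm e/\nu)}$. After summing the layers, Proposition 2.8 applies with $G=C(1+TR^2)\ln(\mathrm e/\nu)$.

Use the same cells and the allocation (7), now for all $T\ge1$. The term $\ln(j+2)$ is at most $C\ln(\mathrm e/\nu)$. For every dyadic $\nu\in(0,1]$ with $\nu\ge Pg$, we obtain

$$Pg\le\hat L+C(\sqrt{\nu\varepsilon_\nu}+\varepsilon_\nu),\qquad\varepsilon_\nu=\frac{d\ln(\mathrm e/\nu)+\ln(1/\delta)}m .$$

If $Pg\le\max\{\hat L,d/m\}$ the theorem is immediate. Otherwise choose $\nu\in[Pg,2Pg]$. Then $\varepsilon_\nu\le\varepsilon$, and solving the quadratic inequality gives $\sqrt{Pg}\le\sqrt{\hat L}+C\sqrt\varepsilon$. ∎

Take the features to be the outputs of $N\ge2$ voters. Since $d\le10\kappa^{-2}\ln(2N)$, Theorem 2.11 implies the main theorem of Larsen and Schalburg (2025), up to its absolute constant. Their bound is optimal for the worst weight vector, whereas ours adapts to the vector actually used.

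## 3 ALGORITHMICS

Evaluating $\Gamma_T(w)$ requires one sort of the weights, followed by $O(N)$ operations for each $T$. Its majorant in Proposition 2.2 suggests the convex programme

$$\min_{v\in\mathbb R^N}\ \|v\|_\lambda+B\sum_{i=1}^m\big(1-y_i\langle v,x_i\rangle\big)_+,$$

where $B>0$ is a trade-off parameter. This is the hinge loss with the SLOPE penalty of Bogdan et al. (2015).

Our analysis supplies a guarantee for it under any distribution on the cube. Given $v$ with $\|v\|_1\ge1/2$, put $w=v/\|v\|_1$ and $\kappa=1/(2\|v\|_1)$. In Theorem 2.11 we then have $d\le16\|v\|_\lambda^2$, and $\hat L$ is at most twice the average hinge loss. Thus the two terms of the objective control the two ingredients of the bound.

### 3.1 OTHER REGULARISERS

Propositions 2.4 and 2.5 use only strong convexity. They therefore give a bound of the same form in other geometries, with the binomial loss replaced by its Gaussian counterpart. Let $\Phi$ be the standard normal distribution function.

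**Theorem 3.1** *Let $\Omega\ge0$ be continuous and 1-strongly convex on a compact convex subset $\mathcal W$ of a finite-dimensional normed space. Suppose the inputs have dual norm at most 1. Fix $T>0$ and put $g_w(x,y)=\Phi(-\sqrt T\,y\langle w,x\rangle)$. With probability at least $1-\delta$, all $w\in\mathcal W$ satisfy*

$$\Big|\sqrt{Pg_w}-\sqrt{P_mg_w}\Big|\le C\sqrt{\frac{1+T\Omega(w)+\ln(\ln(\mathrm em)/\delta)}m}.$$

**Proof** Let $\phi(u)=\Phi(\sqrt Tu)$ and $\Lambda=\sqrt{\ln(\mathrm e/\phi)}$. For a standard normal $X$, conditional Jensen gives

$$\Phi'(z)/\Phi(z)=\mathbb E[X\mid X\ge-z]\le\sqrt{2\ln(1/\Phi(z))}.$$

Thus $|\Lambda'|\le\sqrt{T/2}$ on the whole line.

Let $\phi(v)=\mathrm e^{-q}$ and $\theta=(2T(q+1))^{-1/2}$. The layer $\chi_q$ is $(1/\theta)$-Lipschitz, and (5) now holds for all $t\ge1$ whenever $\sum_i\phi(u_i)\le r$.

For an integer $n\ge1$, the vectors $(-y_i\langle w,x_i\rangle)_i$ with $\Omega(w)\le n/T$ form an $(n/T)$-regular set, if there are any. Apply Proposition 2.5 with $\rho=r\mathrm e^{q+3}$, $V_j=[m]$, $D=0$ and $A=3$, and sum the layers. This gives the hypothesis of Proposition 2.8 with $G=Cn$.

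Allot failure probability $\delta(n+1)^{-2}(j+2)^{-2}$ to each pair $(n,j)$, with $\nu=2^{-j}$. For a given $w$ take $n=1+\lfloor T\Omega(w)\rfloor$, and finish as in Theorem 2.9. ∎

Again $\mathrm{err}(w)\le2Pg_w$. For the Euclidean norm this recovers the order of the bound of Langford and Shawe-Taylor (2002). It applies equally to $\|w\|_p^2/(2(p-1))$ for $1<p\le2$, and to the von Neumann entropy deficit of a density matrix under the trace norm. For this loss it removes the powers of $\ln m$ that multiply the complexity in Srebro et al. (2010).

## 4 TESTING THE BOUND

### 4.1 A LOWER BOUND FOR EVERY WEIGHT VECTOR

Both $\Delta$ and $\Gamma_T$ are unchanged by permuting the weights or flipping their signs. We show that no complexity term with this symmetry can be of smaller order than $\gamma_T^2$.

**Theorem 4.1** *Let $N,T\ge1$ and $\|w\|_1=1$. Write $\gamma=\gamma_T(w)$ and let $m\ge\max\{\gamma^2,\ln(2\mathrm eN)\}$. There is a distribution $\mathcal D$ such that, with probability at least $1-\mathrm e^{-c\gamma^2}$, some signed permutation $w'$ of $w$ satisfies*

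$$\sqrt{e_T(w')}-\sqrt{\hat e_T(w')}\ge c\,\gamma/\sqrt m .$$

**Proof** *Groups and amplitudes.* Put $n=\lceil N/2\rceil$ and $g_a=\min\{a^{-1/2},\sqrt Tw_a^*\}$. We construct disjoint nonempty sets $G_1,\dots,G_n\subset[N]$ and numbers $\alpha_a$ with

$$0\le\alpha_a\le\frac{g_a}{64},\qquad\sum_{a\le n}\alpha_a^2\le\frac{10}{64^2},\qquad\sum_{a\le n}\alpha_a\sqrt{\ln(2|G_a|)}\ge c\gamma.\tag{8}$$

If $k_T(w)\ge n$, take singletons and $\alpha_a=1/(64\sqrt N)$. Then (8) holds, because $g_a\ge N^{-1/2}$ for $a\le n$ and $\gamma\le C\sqrt N$ by (1).

If $k_T(w)<n$, take $|G_a|=\lfloor\sqrt{n/a}\rfloor$. These sizes sum to at most $2n-1\le N$, and $\ln(2|G_a|)\ge c\lambda_a^2$. The terms $\lambda_ag_a$ are nonincreasing, so $\gamma'=\sum_{a\le n}\lambda_ag_a\ge\gamma/2$. Let $s$ be the least index with $\sum_{a\le s}\lambda_ag_a\ge\gamma'/2$. Then $\sum_{a=s}^n\lambda_ag_a\ge\gamma'/2$, and $\gamma'\le10\sqrt s\lambda_s$ by (1). Hence

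$$\sum_{a=s}^ng_a^2\le\sum_{a=s}^n\frac{\lambda_ag_a}{\sqrt a\,\lambda_a}\le\frac{\gamma'}{\sqrt s\,\lambda_s}\le10 .$$

Take $\alpha_a=g_a/64$ for $s\le a\le n$ and $\alpha_a=0$ otherwise.

*The distribution and the permutation.* Let $y=1$. Each coordinate in $G_a$ is an independent fair sign multiplied by $\alpha_a/(\sqrt Tw_a^*)\le1/64$, where $0/0=0$. All other coordinates are zero.

Given the sample, select in each $G_a$ the coordinate whose underlying signs have the largest absolute sample mean. Place $w_a^*$ there, with the sign of that mean, breaking ties at random. The weights $w^*_{n+1},\dots,w^*_N$ are allotted in advance, $|G_a|-1$ to each group and the rest to the zero coordinates. They fill the unselected positions and receive independent fair signs. This defines a random signed permutation $w'$.

Let $b_a$ be the expected largest absolute sample mean in $G_a$. Since $\ln(2|G_a|)\le\lambda_a^2\le m$,

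$$c\sqrt{\ln(2|G_a|)/m}\le b_a\le\sqrt{2\ln(2|G_a|)/m}.\tag{9}$$

The upper bound is the sub-Gaussian maximal inequality. For the lower bound, split the sample into $l\le m$ nearly equal blocks. By the Paley–Zygmund inequality, each block sum exceeds $c\sqrt{m/l}$ with probability at least some absolute $c_0\in(0,1/\mathrm e]$. Take $l=\max\{1,\lfloor\ln|G_a|/\ln(1/c_0)\rfloor\}$. Then, with probability bounded below by a constant, some coordinate succeeds in all blocks.

*The expected gap.* For a fixed training example, $\sqrt T\langle w',x_i\rangle$ has the law of

$$S=\sum_{a\le n}\alpha_a\zeta_a+F .$$

Here the $\zeta_a$ are independent signs with means $b_a$, by independence of the groups and exchangeability of the examples. The term $F$ comes from the unselected positions. Their random signs make it symmetric and independent of the $\zeta_a$. In the first case above $F=0$, and in the second $\mathbb EF^2\le Tn(w_n^*)^2/64^2\le64^{-2}$. For a fresh example the law is the same, except that the $\zeta_a$ have mean zero.

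Let $f(z)=\beta(\frac12(1-z/\sqrt T))$. The central binomial estimate gives, for $|z|\le1/2$,

$$-f'(z)=\frac{\sqrt T}{2^T}\binom{T-1}{h-1}\Big(1-\frac z{\sqrt T}\Big)^{h-1}\Big(1+\frac z{\sqrt T}\Big)^{T-h}\ge c .$$

For $t\in[0,1]$ let $\mathbb E_t$ give $\zeta_a$ the mean $tb_a$, and put $S_a=S-\alpha_a\zeta_a$. By (8), (9) and $m\ge\gamma^2$, we have $|\mathbb E_tS_a|\le\sqrt2/64$ and so $\mathbb E_tS_a^2\le13/64^2$. Thus $|S_a|\le1/4$ with probability at least $1/2$. Since $f$ is decreasing and $\alpha_a\le1/4$,

$$-\frac d{dt}\mathbb E_tf(S)=\sum_a\frac{b_a}2\,\mathbb E_t\big[f(S_a-\alpha_a)-f(S_a+\alpha_a)\big]\ge c\sum_a\alpha_ab_a\ge\frac{c\gamma}{\sqrt m}.$$

Integrating over $t$ gives $\mathbb E[e_T(w')-\hat e_T(w')]\ge c\gamma/\sqrt m$.

The maximum of $e_T-\hat e_T$ over all signed permutations therefore has mean at least $c\gamma/\sqrt m$. It changes by at most $1/m$ when one example is replaced. By McDiarmid's inequality it is at least half its mean with probability at least $1-\mathrm e^{-c\gamma^2}$. Finally, $\sqrt p-\sqrt q\ge(p-q)/2$ for $0\le q\le p\le1$. ∎

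For $7\le T\le N$, Theorems 2.9 and 4.1 match for every $w$, up to a constant factor and the confidence term. For $T>N$ the two complexities differ by a factor of at most $1+\ln(T/N)$, because $k\le\gamma^2$.

### 4.2 EXAMPLES

Table 1 compares complexity terms for large $N$ and $7\le T\le\sqrt N$. For margin bounds, read $T$ as $\kappa^{-2}$. The sparsity column is

$$\min_s\Big[s+T\Big(\sum_{a>s}w_a^*\Big)^2\Big]\ln N .$$

This is the term of Koltchinskii and Panchenko (2005), with $\ln N$ for the dimension of the base class and with their additional logarithms omitted. The worst-case term of Larsen and Schalburg is $T\ln N$ in every row.

Table 1: Orders of magnitude of the complexity terms

| Weights | Entropy $T\Delta$ | Sparsity | $\Gamma_T$ |
|---|---|---|---|
| Uniform on all features | $T$ | $T\ln N$ | $T$ |
| $w_a\propto a^{-2}$ | $T\ln N$ | $T^{1/3}\ln N$ | $T^{1/3}\ln N$ |
| Mass $1/2$ on one feature, the rest uniform | $T\ln N$ | $T\ln N$ | $T+\ln N$ |
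| Mass $1/\sqrt{\ln N}$ spread evenly on $\sqrt N$ features, the rest uniform | $T\sqrt{\ln N}$ | $T\ln N$ | $T$ |

In the last two rows $\Gamma_T$ improves on all three earlier terms by an unbounded factor.

Theorem 2.9 does need some lower limit on $T$. Take $N=2^{m+1}$ and $y=1$. Let half the features equal 1 and let the others be independent fair signs. With probability at least $1-1/\mathrm e$, one of the random features equals 1 on the whole sample. Give it weight $m^{-1/2}$ and spread the remaining weight over the constant features. For $T\le2$ we then have $\hat e_T=0$, $e_T\ge1/(2\sqrt m)$ and $\Gamma_T\le C$, so the conclusion fails for large $m$. Our proof leaves the values $3\le T\le6$ open.

## 5 CONCLUSIONS

Entropy is a valid measure of the complexity of a sampled majority vote, but it is not the sharp one. For $7\le T\le N$, the correct order for each weight vector is $\gamma_T(w)^2$. This single expression accounts for high entropy, for sparsity and for mixtures of the two. It also gives a margin bound for the deterministic classifier that contains the worst-case optimal one.

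The argument that locates the errors needs only a strongly convex potential, and so extends beyond entropy regularisation. It remains to obtain constants small enough for numerical use, and to determine the exact order when $T$ is much larger than $N$.
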